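# An Approximation Scheme for Minimax Prediction on Tree-Structured Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of labels presented in adversarial order, under a promise that the labeling has energy at most $K$. The energy is any known sum of local costs on a tree, minimized over hidden variables with $q$ states each. For fixed $q$ and $\varepsilon$, we give a polynomial-time randomized algorithm whose expected number of mistakes is within a factor $1+\varepsilon$ of the randomized minimax value, for every such energy and every $K$. A deterministic version is within $2+\varepsilon$ of the deterministic value. The degree of the polynomial depends on $q$ and $\varepsilon$. The result covers weighted cutsize on trees, as well as arbitrary potentials and monadic second-order concepts on graphs of bounded treewidth. For unbounded $q$, and for energies computed by decomposable circuits, the same ratios are achieved in quasi-polynomial time. For such circuits, approximating the deterministic value within $2-\varepsilon$ is NP-hard.

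## 1 Introduction

Many classification tasks involve items whose dependencies form a tree or something close to one: positions in a sequence, species in a phylogeny, nodes of a sparse network. Prior knowledge about such a task is commonly expressed by an *energy*, a sum of local costs that is small on plausible labelings. In the online version, an adversary presents the items one at a time, and the learner predicts each label before seeing it. The natural benchmark is the minimax number of mistakes for the given energy and a given budget on its value.

Cesa-Bianchi, Gentile and Vitale [4] met this benchmark, up to a constant factor, for the cutsize of an unweighted tree. They asked about weighted trees and about a possible connection with searching in trees. Their analysis relies closely on the geometry of cuts. We ask whether tree structure alone makes optimal prediction tractable, whatever the local costs are.

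Ordinary dynamic programming does not settle this. It finds labelings of low energy, but the minimax value belongs to a game in which the adversary moves freely between subtrees, and a position consists of all labels revealed so far. Voting over the consistent labelings does not settle it either, since this can be exponentially worse than optimal on a two-state path (Section 4.1).

Our main result, Theorem 8, is an approximation scheme for this game. Consider a tree energy with $q$ states per edge and description length $N$. In total time
$$N^{O(\varepsilon^{-4}\log(q/\varepsilon))},$$
a randomized learner comes within a factor $1+\varepsilon$ of the best randomized learner for that energy and that budget. There is no additive term and no enlargement of the budget. The admissible labelings may be exponentially many, and their VC dimension may be linear in the size of the tree. Deterministically, we obtain ratio $2+\varepsilon$ within the same time, and ratio $O(\log q)$ in time $N^{O(1)}$. Each algorithm also estimates the minimax value within its ratio.

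The argument extends to decomposable circuits, a general form of dynamic program, in quasi-polynomial time (Theorem 10). There the factor 2 is the threshold for estimating the deterministic value, unless NP has quasi-polynomial algorithms (Theorem 11). The exponents in our running times are large. On unweighted trees, the algorithm of [4] remains far faster.

The main idea is to let mistakes pay for decomposing the problem. The learner records a label only when it suffers a loss. Once a part of the tree has collected many records, the learner cuts it in two and guesses the hidden state at the cut. Each part then has a short description, so its game can be solved by a table. Cuts are rare compared with mistakes, so the guesses are cheap.

### 1.1 Related work

The deterministic minimax value is the Littlestone dimension [14]. Its randomized counterpart was characterized by Filmus, Hanneke, Mehalel and Moran [9]. Frances and Litman [10] related optimal learning to computing the dimension. That computation is PSPACE-complete for classes given by unrestricted circuits [19]. Even for explicitly listed classes, no polynomial-time algorithm approximates it within $o(\log N)$, assuming the randomized Gap Exponential Time Hypothesis [16].

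For cutsize on weighted trees and graphs, the algorithms of [21, 5] match their respective lower bounds up to logarithmic factors. The algorithm of [13] applies to general graphs and recovers the guarantee of [4] on trees. Grohe and Turán [11] bounded the VC dimension of classes definable in monadic second-order logic on trees. We know of no earlier efficient learner with a constant competitive ratio for arbitrary tree energies, even with two states.

Several ingredients are borrowed. The closest comes from tree searching [17]: Berendsohn and Kozma [3] approximate optimal search trees by occasionally inserting a centroid, which keeps the boundary of every subproblem small. We apply that device to the records of a learner. Turning guesses into experts and combining them by weighted majority [15] follows Ben-David, Pál and Shalev-Shwartz [2]. Evaluating a large mixture by a recursion of sums and products follows Helmbold and Schapire [12]. Our decomposition of circuits uses the balanced-gate argument of [20].

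### 1.2 Preliminaries

Let $V$ be a set of $n$ nodes and $\Sigma$ a finite set of at least two labels. An **energy** is a function $E:\Sigma^V\to\mathbb Q\cup\{\infty\}$. The learner is given $E$ and a rational **budget** $K\ge\min E$. An unknown labeling $\boldsymbol y$ satisfies $E(\boldsymbol y)\le K$. The nodes arrive in an arbitrary order $i_1,\dots,i_n$. At trial $t$ the learner predicts the label of $i_t$ and then observes it.

We write $\mathrm{opt}(E,K)$ for the least worst-case number of mistakes of a deterministic learner. We write $\mathrm{ropt}(E,K)$ for the least worst-case expected number of mistakes of a randomized learner. Neither definition limits computation.

The distribution $p_t$ of a randomized prediction is determined by $i_t$ and the earlier examples. We therefore regard a randomized learner as announcing $p_t$ and paying $1-p_t(y_{i_t})$. Predicting a most likely label at most doubles this payment, so $\mathrm{ropt}\le\mathrm{opt}\le2\,\mathrm{ropt}$.

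A **$q$-state tree energy**, with $q\ge2$, is specified by a tree $T$ of maximum degree 3 whose nodes include $V$. Every edge carries a hidden state in $\{1,\dots,q\}$. Every node $u$ has a table $\theta_u$ with entries in $\mathbb Q\cup\{\infty\}$, indexed by the states of its incident edges and, if $u\in V$, by its label. The energy is
$$E(\boldsymbol y)=\min_{\boldsymbol s}\sum_{u\in T}\theta_u(\boldsymbol s,\boldsymbol y),$$
where $\boldsymbol s$ ranges over assignments of states. We let $N\ge\max\{q,|\Sigma|\}$ bound the length of the input.

For example, weighted cutsize on any tree has this form with $q=|\Sigma|$. Replace each node by a path of copies that pass its label along. Then subdivide each original edge by a node that charges the edge's weight when its two states differ.

## 2 Lower bounds

We begin by describing a family of subproblems that is closed under revealing labels and under splitting. We write $E_P(\boldsymbol y)$ for an energy $E_P$ applied to the relevant coordinates of $\boldsymbol y$. A minimum over an empty set is $\infty$.

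**Definition 1** *Let $b\ge28$ and $Q\ge2$ be integers. A **$(b,Q)$-decomposition** of $E$ is a finite family of **pieces**. Each piece $P$ has a scope $V_P\subseteq V$, possibly empty, an energy $E_P$ on $\Sigma^{V_P}$, and between $0$ and $b$ **marks**. It is **full** if it has $b$ marks. We require the following.*

1. *There is a root piece $P_0$ with scope $V$, energy $E$ and no marks.*
2. *If $P$ is not full, $v\in V_P$ and $\sigma\in\Sigma$, there is a piece $P[v{=}\sigma]$ with one more mark. Its scope is $V_P\setminus\{v\}$, and its energy is $E_P$ with the label of $v$ set to $\sigma$. We say that $v$ has been **pinned**.*
3. *A full piece $P$ has at most $Q$ **splits**. A split is a pair $(P',P'')$ of pieces, each with at most $3b/4$ marks, whose scopes partition $V_P$. For every $\boldsymbol y$,*
$$E_P(\boldsymbol y)=\min_{(P',P'')}\big(E_{P'}(\boldsymbol y)+E_{P''}(\boldsymbol y)\big).\tag{1}$$

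**Lemma 2** *For every $b\ge28$, a $q$-state tree energy has a $(b,q)$-decomposition. Its pieces, their pins and splits, and their minimum energies can be listed in time $N^{O(b)}$.*

**Proof:** A piece consists of a subtree $U$ of $T$, a state for each edge leaving $U$, and labels for some nodes of $U\cap V$. Each fixed state or label is one mark, and at most $b$ are allowed. The scope consists of the remaining nodes of $U\cap V$. The energy is $\sum_{u\in U}\theta_u$, minimized over the states of edges inside $U$.

Place the mark of a leaving edge at its endpoint in $U$. The marks determine the piece, so there are $N^{O(b)}$ pieces. Their minimum energies are computed by dynamic programming. Properties 1 and 2 are immediate.

Suppose the piece is full. Choose a centroid $u$, so that each component of $U-u$ has at most $b/2$ marks. Since $u$ has at most four marks and three neighbors, some component has at least $(b-4)/3$ marks. Cut the edge joining that component to $u$. Each of the $q$ states of this edge gives a split, and (1) holds. Counting the new mark, each side has at most $(2b+7)/3\le3b/4$ marks. ■

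From now on, fix any $(b,Q)$-decomposition and an integer $r\ge1$. A **grid prediction** is a vector $z$ of nonnegative integers, indexed by $\Sigma$, with sum $r$. Its **loss** on label $\sigma$ is $\ell(z,\sigma)=r-z_\sigma$. When $r=1$, this is deterministic prediction with the usual mistake count.

We define a quantity $\kappa(P,m)$, to be read as a budget with which the adversary can force loss $m$ on $P$. For integers $m\le0$, put $\kappa(P,m)=\min E_P$. For $m\ge1$ and $P$ not full, put
$$\kappa(P,m)=\min_{v\in V_P}\ \max_z\ \min_{\sigma:\,\ell(z,\sigma)>0}\kappa\big(P[v{=}\sigma],\,m-\ell(z,\sigma)\big).\tag{2}$$
For $m\ge1$ and $P$ full, put
$$\kappa(P,m)=\min_{(P',P'')}\ \min_{0\le j\le m}\big(\kappa(P',j)+\kappa(P'',m-j)\big).\tag{3}$$
The values are defined in order of increasing $m$, with full pieces treated last for each $m$.

**Lemma 3** *If $\kappa(P,m)<\infty$, an adversary presenting the nodes of $V_P$ can force loss at least $m$ on any grid predictions, using a labeling of energy at most $\kappa(P,m)$. Moreover, $\kappa(P,m)$ is nondecreasing in $m$ and is infinite for $m>rn$.*

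**Proof:** We use induction in the order of definition. If $m\le0$, present a labeling of minimum energy.

In case (2), present a minimizing node $v$. Given the prediction $z$, answer with a minimizing label $\sigma$, and continue on $P[v{=}\sigma]$. The value of $\kappa$ does not increase, and the required loss decreases by exactly the loss incurred.

In case (3), take a minimizing split and a minimizing $j$. First force loss $j$ on $P'$, then loss $m-j$ on $P''$. By (1), the combined labeling has energy at most $\kappa(P,m)$.

This proves the first claim. It also shows that $\kappa(P,m)=\infty$ for $m>rn$, and that $\kappa(P,1)\ge\kappa(P,0)$. For $m\ge2$, each term of (2) dominates the corresponding term for $m-1$, by induction. In (3), lowering a positive one of $j$ and $m-j$ by one gives a term for $m-1$ that is no larger. ■

Define
$$\mathrm{lb}(E,K)=\max\{m\ge0:\kappa(P_0,m)\le K\}.$$
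This quantity also depends on $r$ and on the decomposition.

**Theorem 4** *If $r=1$, then $\mathrm{opt}(E,K)\ge\mathrm{lb}(E,K)$. If $r=k^2$ for an integer $k\ge2$, then*
$$\mathrm{ropt}(E,K)\ge\Big(1-\frac1k\Big)\frac{\mathrm{lb}(E,K)}{r}.$$

**Proof:** The first claim is Lemma 3. For the second, it suffices to round each distribution $p$ to a grid prediction $z$ satisfying
$$(1-1/k)\,\ell(z,\sigma)\le r\,(1-p(\sigma))\qquad\text{for all }\sigma.\tag{4}$$
We can then run the adversary of Lemma 3 against the rounded predictions. Since these are determined by the history, the result is a fixed sequence of examples.

If some label has probability at least $1-1/k$, put all of $z$ on it. Its loss is zero, and every other label has $1-p(\sigma)\ge1-1/k$. Thus (4) holds.

Otherwise $r(1-p(\sigma))>k$ for all $\sigma$. Choose $z$ with $z_\sigma\ge\lfloor rp(\sigma)\rfloor$ for all $\sigma$. Then
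$$\ell(z,\sigma)\le r(1-p(\sigma))+1\le(1+1/k)\,r(1-p(\sigma)),$$
which again gives (4). ■

## 3 The prediction algorithm

The adversary of Lemma 3 commits to a split and to a division of the loss between its two sides. We first describe a **guided learner** that is told these choices. Our algorithm then averages over everything it might have been told.

The guided learner holds a collection of pairs $(P,a)$, where $P$ is a piece and the integer $a$ is its **allowance** of loss. The scopes are disjoint and together contain all nodes not yet presented. Initially there is one pair, $(P_0,A)$, where $A=\mathrm{lb}(E,K)$. Between trials, no piece is full.

When a node $v$ arrives, let $(P,a)$ be the pair whose scope contains it. The guided learner predicts a vector $z$ that maximizes
$$\min_{\sigma:\,\ell(z,\sigma)>0}\kappa\big(P[v{=}\sigma],\,a+1-\ell(z,\sigma)\big),\tag{5}$$
breaking ties by a fixed rule. Let $\ell$ be the resulting loss.

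- If $\ell=0$, nothing changes.
- If $\ell>a$, the learner fails and stops.
- Otherwise, the pair becomes $(P[v{=}y_v],\,a-\ell)$.

If this produces a full piece with allowance $a'$, the learner receives a **hint**. A hint names a split, one of its two sides, and an integer $j$ with $0\le j\le a'/2$. The full piece is replaced by the two sides. The named side gets allowance $j$, and the other gets $a'-j$.

Give this hint the weight
$$\pi=\frac{1}{2Q(j+1)(j+2)}.$$
The weights of the hints available at any one moment sum to at most 1.

A **run** on a sequence of examples is a choice of hints under which the guided learner does not fail. Fix a rational $\eta\in(0,1/2]$. The weight of a run is the product of its hint weights and of the factors $1-\eta\ell/r$ for its losses $\ell$. Let $W_t$ be the total weight of all runs on the first $t$ examples, with $W_0=1$.

> **Algorithm SplitVote**
>
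> **Parameters:** a decomposition of $E$, budget $K$, grid size $r$, rate $\eta$.
>
> Compute the table $\kappa$ and the allowance $A$. At trial $t$:
>
> 1. For each $\sigma\in\Sigma$, compute the value $W_t^\sigma$ that $W_t$ would take if the label of $i_t$ were $\sigma$.
> 2. Choose a distribution $p_t$ such that, for all $\sigma$,
> $$W_t^\sigma\le W_{t-1}\big(1-\eta+\eta\,p_t(\sigma)\big).\tag{6}$$
> 3. Predict according to $p_t$. The deterministic version predicts a most likely label of $p_t$.

Step 2 is always feasible. Indeed, the extensions of a run of weight $w$ that predicts $z$ have total weight at most $w(1-\eta+\eta z_\sigma/r)$. Hence the weighted average of the vectors $z/r$ satisfies (6). To find a solution, give each label the least nonnegative probability allowed by (6), and assign the remaining probability arbitrarily.

## 4 Mistake bound analysis

We show that some run survives the whole sequence, and that its hints have large weight.

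**Lemma 5** *If $E(\boldsymbol y)\le K$, then for every presentation order there is a run on all $n$ examples. Its total loss is at most $A$.*

**Proof:** We choose hints so that every pair $(P,a)$ satisfies
$$E_P(\boldsymbol y)<\kappa(P,a+1).\tag{7}$$
This holds initially by the definition of $A$. It implies $a\ge0$, since $\kappa(P,m)=\min E_P$ for $m\le0$.

Suppose the pair suffers loss $\ell>0$ at $v$. By (2), the maximum of (5) is at least $\kappa(P,a+1)$. Therefore
$$E_{P[v=y_v]}(\boldsymbol y)=E_P(\boldsymbol y)<\kappa(P,a+1)\le\kappa\big(P[v{=}y_v],\,a+1-\ell\big).$$
Thus (7) is preserved, and in particular the learner does not fail.

Now let $(P,a)$ be a pair satisfying (7) with $P$ full. Choose a split attaining (1) for $\boldsymbol y$. Let $m'\ge0$ be the largest integer with $\kappa(P',m')\le E_{P'}(\boldsymbol y)$, and define $m''$ in the same way. Then
$$\kappa(P,m'+m'')\le E_P(\boldsymbol y)<\kappa(P,a+1),$$
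so $m'+m''\le a$ by monotonicity.

Name the side with the smaller of $m',m''$, and let $j$ be that value. Then $j\le a/2$, and the two sides receive allowances at least $m'$ and $m''$, respectively. Both satisfy (7).

The allowances are nonnegative and always sum to $A$ minus the loss so far. This bounds the total loss. ■

The next lemma is the reason that the ratio can approach 1. Put
$$\gamma=\frac4b\ln(9Qb^2).$$
This quantity does not depend on $n$, $K$ or the costs, and it tends to zero as $b$ grows.

**Lemma 6** *In every run, the product of the hint weights is at least $e^{-\gamma A}$.*

**Proof:** Let $h$ be the number of hints, and assume $h\ge1$. Sum, over the current pieces, the number of marks in excess of $3b/4$. This sum starts at zero and stays nonnegative. A pin raises it by at most 1, and a split lowers it by $b/4$. Each pin uses at least one unit of allowance, so
$$h\le4A/b.\tag{8}$$

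Next, fix $J\ge1$ and sum $\max\{a-J,0\}$ over the current pairs. This sum starts at most $A$ and never increases. A hint with $j\ge J$ lowers it by $J$, because both new allowances are at least $J$. Hence at most $A/J$ hints have $j\ge J$.

It follows that the $u$-th largest value of $j$ is at most $A/u$. Since $u\le h\le A$, this value satisfies $j+2\le3A/u$. Using $h!\ge(h/e)^h$, we get
$$\sum_{\text{hints}}\ln\frac1\pi\ \le\ h\ln(2Q)+2\sum_{u=1}^h\ln\frac{3A}{u}\ \le\ h\ln(2Q)+2h\ln\frac{3eA}{h}.$$
The right side increases with $h$ on $(0,3A]$. By (8), it is at most
$$\frac{4A}{b}\ln\Big(2Q\,(3eb/4)^2\Big)\le\gamma A.\qquad■$$

**Theorem 7** *If $E(\boldsymbol y)\le K$, the expected number of mistakes of SplitVote in any presentation order is at most*
$$\Big(1+\eta+\frac{\gamma r}{\eta}\Big)\frac{\mathrm{lb}(E,K)}{r}.$$
*The deterministic version makes at most twice this many mistakes.*

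**Proof:** Let $L=\sum_t(1-p_t(y_{i_t}))$. By (6), $W_n\le e^{-\eta L}$.

For a lower bound, take the run of Lemma 5. Since $1-\eta x\ge(1-\eta)^x$ on $[0,1]$, Lemma 6 gives
$$W_n\ge e^{-\gamma A}(1-\eta)^{A/r}.$$
Combine the two bounds and use $-\ln(1-\eta)\le\eta+\eta^2$.

Finally, if a most likely label is wrong, then $1-p_t(y_{i_t})\ge1/2$. ■

### 4.1 Comparison to the Halving algorithm

For unweighted cutsize on a tree, a majority vote over the consistent labelings of least energy is optimal up to a constant [4]. This fails for other two-state energies.

Arrange nodes along a path in the order $u_1,B_1,u_2,B_2,\dots,u_k,B_k$, where $B_j$ is a block of $2^j$ nodes. Each $v\in B_j$ defines a labeling that is 1 exactly on $u_1,\dots,u_j$ and $v$. Give these labelings energy 0 and all others energy $\infty$. Two states suffice: the state records whether the positive block node has occurred.

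Let the true labeling have $j=1$, and present $u_k,u_{k-1},\dots,u_2$. Each block is larger than all earlier blocks together, so the majority is wrong $k-1$ times.

A better learner predicts 0 on block nodes, where a single mistake reveals the whole labeling. On the nodes $u_i$, it takes a majority over the remaining *indices* $j$. It makes at most $1+\log_2k$ mistakes. Thus Halving makes $\Omega(\log n)$ mistakes where $O(\log\log n)$ suffice.

## 5 Efficient implementation

There may be exponentially many runs, and different runs cut the tree in different places. However, the future of a pair $(P,a)$ depends only on that pair, its later hints, and the later examples in its scope. This allows the runs to be summed by dynamic programming.

Fix examples $(i_1,\sigma_1),\dots,(i_t,\sigma_t)$. For $0\le u\le t$, let $Z_u(P,a)$ be the total weight of runs that start from $(P,a)$ and process those examples among $u+1,\dots,t$ that lie in $V_P$. Put $Z_u(P,a)=0$ if $a<0$.

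Let $a\ge0$. If $P$ is full, the two sides of a split evolve independently, so
$$Z_u(P,a)=\sum_{\text{hints}}\pi\;Z_u(P',a')\,Z_u(P'',a''),\tag{9}$$
where $(P',a')$ and $(P'',a'')$ are the pairs produced by the hint.

If $P$ is not full, then $Z_t(P,a)=1$. For $u<t$, let $\ell$ be the loss of $(P,a)$ on example $u+1$, taking $\ell=0$ when $i_{u+1}\notin V_P$. Then
$$Z_u(P,a)=\begin{cases}Z_{u+1}(P,a)&\text{if }\ell=0,\\[2pt](1-\eta\ell/r)\,Z_{u+1}\big(P[i_{u+1}{=}\sigma_{u+1}],\,a-\ell\big)&\text{if }\ell>0.\end{cases}\tag{10}$$
We evaluate these in order of decreasing $u$, with full pieces last. The result is $W_t=Z_0(P_0,A)$.

**Theorem 8** *Given a $q$-state tree energy $E$, a budget $K\ge\min E$, and $\varepsilon\in(0,1]$, there are learners with the following guarantees.*

| | Learner | Mistakes (expected, if randomized) | Total time |
|---|---|---|---|
| (a) | randomized | $(1+\varepsilon)\,\mathrm{ropt}(E,K)$ | $N^{O(\varepsilon^{-4}\log(q/\varepsilon))}$ |
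| (b) | deterministic | $(2+\varepsilon)\,\mathrm{opt}(E,K)$ | $N^{O(\varepsilon^{-2}\log(q/\varepsilon))}$ |
| (c) | deterministic | $O(\log q)\,\mathrm{opt}(E,K)$ | $N^{O(1)}$ |

*In each case, the corresponding minimax value can be estimated deterministically within the same ratio and time.*

*If no budget is given, (a) and (b) hold for every labeling of finite energy with $K=E(\boldsymbol y)$, at the cost of $O(\varepsilon^{-1}\log(2/\varepsilon))$ additional mistakes.*

**Proof:** Use the decomposition of Lemma 2. Let $k=\lceil8/\varepsilon\rceil$ and $\delta=1/k$.

For (a), take $r=k^2$, $\eta=\delta$, and $b=O(\delta^{-4}\log(q/\delta))$ large enough that $\gamma\le\delta^4$. By Theorems 7 and 4, the expected number of mistakes is at most
$$(1+2\delta)\frac Ar\le\frac{1+2\delta}{1-\delta}\,\mathrm{ropt}(E,K)\le(1+\varepsilon)\,\mathrm{ropt}(E,K).$$

For (b), take $r=1$, $\eta=\delta$, and $b=O(\delta^{-2}\log(q/\delta))$ with $\gamma\le\delta^2$. The number of mistakes is at most $2(1+2\delta)A$, and $A\le\mathrm{opt}(E,K)$.

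For (c), take $r=1$, $\eta=1/2$ and $b=28$. The bound is $(3+4\gamma)A=O(\log q)\,A$.

Each of these multiples of $A$ bounds the mistakes of a learner, so it is at least the minimax value. It therefore gives the required estimate.

We turn to the running time. There are $N^{O(b)}$ pieces and $O(rn)$ relevant allowances. Since $r\le b$, there are at most $|\Sigma|^r\le N^b$ grid predictions. Hence (2), (3), (9) and (10) can be evaluated for all trials and candidate labels with $N^{O(b)}$ arithmetic operations.

The numbers involved are short. Each finite value of $\kappa$ is a sum of at most $N$ input costs. Each run weight is a product of $O(n)$ factors whose denominators divide $2qkr\,(rn+2)!$. So exact rational arithmetic stays within the stated time.

If no budget is given, start one guided learner for each $A\in\{0,\dots,rn\}$, with initial weight $1/((A+1)(A+2))$. Then $W_0\le1$. Apply the proof of Theorem 7 to $A=\mathrm{lb}(E,E(\boldsymbol y))$. Its bound increases by at most
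$$\frac2\delta\ln(A+2)\le\delta\,\frac Ar+O\big(\delta^{-1}\log(1/\delta)\big).$$
Here we used $\ln x\le\lambda x+\ln(1/\lambda)$ with $\lambda=\delta^2/(2r)$. Our choice of $\delta$ allows $1+2\delta$ to be replaced by $1+3\delta$ in both (a) and (b). ■

An explicit list of $q$ labelings is a $q$-state energy on a path, with the state naming a member of the list. Under the hypothesis of [16], the estimate in (c) therefore cannot be improved to $o(\log q)$. Likewise, the estimates in (a) and (b) cannot be computed in time polynomial in $N$ for all $q$.

## 6 Application to graphs, circuits and tree searching

**Graphs of bounded treewidth.** Theorem 8 applies directly to weighted cutsize on trees, with any fixed number of labels. The weights may be negative, and the edges may be directed. More generally, we have the following.

**Corollary 9** *Fix $\varepsilon$ and a width $w$, and let a graph be given with a tree decomposition of width at most $w$. The ratios in Theorem 8(a) and (b) are achieved in polynomial time for each of the following energies.*

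1. *Each vertex carries a variable over a fixed finite domain, and $V$ is any subset of the vertices. The energy is a sum of arbitrary rational or infinite potentials on cliques, minimized over the variables outside $V$.*
2. *For a fixed monadic second-order formula $\varphi(x,Y)$ and rational vertex weights, $E(\boldsymbol y)$ is the least weight of a vertex set $Y$ such that $y_v=1$ exactly when $\varphi(v,Y)$ holds.*

**Proof:** For item 1, duplicate bags until the decomposition has maximum degree 3 and each vertex of $V$ has its own bag containing it. The state of a tree edge is an assignment to the variables shared by its two bags. Assign each potential to one bag containing its clique. The table of a bag minimizes the sum of its potentials over assignments consistent with the incident states and its label. The number of states is constant.

For item 2, apply Courcelle's construction [6] to the formula $\forall x\,(x\in X\leftrightarrow\varphi(x,Y))$. In polynomial time, it produces a binary tree with a separate node for each graph vertex. It also gives a tree automaton, whose size depends only on $\varphi$ and $w$, that reads the membership bits of $X$ and $Y$ at those nodes and accepts exactly when the formula holds. Use the automaton's states as edge states and the $X$-bits as labels. Each table minimizes over the $Y$-bit, charging the vertex weight when that bit is 1. Illegal transitions and rejection cost $\infty$. ■

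**Decomposable circuits.** Some dynamic programs do not follow one fixed tree. A **circuit energy** is computed by an acyclic circuit in which every gate has a nonempty scope contained in $V$, and the output gate has scope $V$. There are three kinds of gates.

- An input gate has a single node as its scope, and a table of costs for that node's label.
- A sum gate adds two children with disjoint scopes. Its scope is their union.
- A minimum gate has children with the same scope as itself. It takes their minimum, after adding a rational cost on each wire.

These circuits are weighted versions of smooth decomposable negation normal forms [7]. For example, the usual parsing recursion is such a circuit for the least cost of deriving a length-$n$ string from a weighted context-free grammar in Chomsky normal form.

**Theorem 10** *Theorem 8 holds for circuit energies, with $q$ replaced by the input length $N$. In particular, for fixed $\varepsilon$, the ratios $1+\varepsilon$ and $2+\varepsilon$ are achieved in time $N^{O(\log N)}$.*

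For these energies, the difference between the two ratios reflects a computational barrier.

**Theorem 11** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $\mathrm{opt}(E,K)$ within a factor $2-\varepsilon$ for circuit energies with binary labels.*

Both proofs are in the appendix. Theorem 11 concerns estimating the value. It does not exclude a deterministic learner with a better ratio, and it does not apply to tree energies.

**Tree searching.** In the search problem of Onak and Parys [17], a target node is hidden in a tree $T$. A query at $v$ either reports that $v$ is the target or identifies the component of $T-v$ containing it. Let $S(T)$ be the optimal worst-case number of queries needed to leave a single candidate.

Now label each edge of $T$ by the direction in which the target lies. These are exactly the orientations in which every node has at most one outgoing edge, so they are the zero-energy labelings of a two-state tree energy. The following observation gives one precise form of the connection suggested in [4]. It is close in spirit to the view of interactive learning as graph search in [8].

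**Proposition 12** *The deterministic minimax number of mistakes for predicting these edge directions equals $S(T)$.*

## 7 Open problems

The main question left open is speed. We do not know whether the ratio $1+\varepsilon$ can be achieved in time $f(q,\varepsilon)\,N^{O(1)}$, or in the nearly linear time that large applications would need.

Second, we do not know whether the deterministic value has an approximation scheme for tree energies. The proof of Theorem 11 uses two incompatible ways of grouping the nodes, which a single tree does not provide.

Finally, Sections 2–4 use only Definition 1. Finding other energies with small decompositions would extend the results immediately.

## A Proofs

**Proof of Theorem 10:** It suffices to prove the analogue of Lemma 2 with $Q=N$.

A *derivation* from a gate $g$ is a tree obtained by expanding each sum gate into both children and each minimum gate into one child. Some gates may be left unexpanded and designated as *holes*. All other leaves are input gates. The scopes of the leaves partition the scope of $g$. Since scopes are nonempty and the circuit is acyclic, no gate occurs twice. The cost of a derivation is the sum of its wire costs and the table entries at its non-hole leaves.

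A piece consists of a gate $g$, a set $H$ of holes with disjoint scopes inside that of $g$, and pinned labels on some of the remaining nodes in the scope of $g$. Holes and pins are the marks. The scope of the piece is the scope of $g$ without the pinned nodes and the scopes of the holes. Its energy is the least cost of a derivation from $g$ whose holes are exactly $H$. There are $N^{O(b)}$ pieces, and properties 1 and 2 of Definition 1 hold.

To compute a piece's minimum energy, evaluate the circuit with the following values:

- Each hole has value 0.
- Any other input on a node in a hole's scope has value $\infty$.
- A pinned input takes its pinned entry.
- Every remaining input takes its least entry.

A derivation of finite cost must then use every hole, because its leaves cover the scope of $g$.

Now consider a full piece. Call a gate $f$ *eligib<span></span>le* if its scope lies within that of $g$, contains or avoids each hole's scope, and contains between $b/3$ and $2b/3$ of the marks. Each eligible $f$ defines a split. One side has top gate $f$ and the marks inside its scope. The other has top gate $g$, the remaining marks, and the new hole $f$. Their scopes partition the original scope, and each has at most $2b/3+1\le3b/4$ marks. There are at most $N$ splits.

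Gluing derivations of the two sides proves $\le$ in (1). For the reverse inequality, assume the energy is finite and take an optimal derivation. Its $b$ marks lie at distinct leaves. Descend from $g$, always toward a child with the most marks, until at most $2b/3$ remain below. At least $b/3$ remain, so the gate reached is eligible. Cutting there gives derivations of its two sides with the same total cost. ■

**Proof of Theorem 11:** We reduce from Label Cover. An instance is a bipartite graph with $w$ edges and no isolated vertices, an alphabet, and a set of allowed pairs of values for each edge. For every fixed integer $\rho\ge1$, there is an alphabet for which it is NP-hard to distinguish the following cases [1, 18]:

- Some assignment of values to the vertices satisfies all edges.
- Every assignment satisfies at most $w/\rho$ edges.

Create a *block* of $2\rho$ nodes for each edge and each of its allowed pairs, and put $K=\rho w$. A *left selection* chooses at most one block per edge, in such a way that the chosen pairs agree on the value of each left vertex. A *right selection* is defined symmetrically.

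Let $E_L(\boldsymbol y)$ be the number of ones in $\boldsymbol y$ if they all lie in some left selection, and $\infty$ otherwise. Let $E_R(\boldsymbol y)$ be the number of zeros if they all lie in some right selection, and $\infty$ otherwise. Put $E=\min\{E_L,E_R\}$.

This energy has a circuit of polynomial size. For $E_L$, sum over the left vertices, minimize over the value of the vertex, sum over its edges, and minimize over the choice of at most one compatible block. What remains is a sum of single-node costs over that edge's blocks. The circuit for $E_R$ is symmetric.

Suppose all edges can be satisfied. A satisfying assignment gives a selection that is both left and right and contains $2K$ nodes. Every labeling of these nodes has at most $K$ ones or at most $K$ zeros. Extending it by zeros or by ones, respectively, gives energy at most $K$. Hence $\mathrm{opt}(E,K)\ge2K$.

Suppose instead that at most $w/\rho$ edges can be satisfied. While the revealed labels are consistent with each of the two conditions $E_L\le K$ and $E_R\le K$, let the learner predict the first label seen in the current block. It predicts arbitrarily on a new block.

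Consider the last time at which both conditions are possible. The blocks with a revealed 1 form a left selection, and those with a revealed 0 form a right selection. Thus at most $2w$ blocks have been visited. The two selections extend to an assignment that satisfies a distinct edge for every block they share. So at most $w/\rho$ blocks contain both labels, and the learner has made at most $2w+2\rho(w/\rho)=4w$ mistakes.

At most one more mistake occurs when a condition is ruled out. From then on, the learner predicts 0 if $E_L\le K$ remains possible, and 1 otherwise. This costs at most $K$ further mistakes. Hence
$$\mathrm{opt}(E,K)\le K+4w+1\le(1+5/\rho)K.$$
Taking $\rho$ large enough proves the theorem. ■

**Proof of Proposition 12:** For a subtree $U$, let $M(U)$ be the minimax number of mistakes when the target is known to lie in $U$. Both $M$ and $S$ are zero on a single node. Otherwise,
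$$S(U)=1+\min_v\max_C S(C),$$
where $C$ ranges over the components of $U-v$.

To show $M(U)\le S(U)$, predict as though the target were an optimal first query $v$. A mistake confines the target to one component of $U-v$, and we continue there.

Conversely, if an edge separates $U$ into $U_1$ and $U_2$, then $M(U)\ge1+\min\{M(U_1),M(U_2)\}$. So at most one side has value $M(U)$. Orient the edge toward that side, if there is one. Some node $v$ has no outgoing edge, and every component $C$ of $U-v$ then satisfies $M(C)\le M(U)-1$. Induction gives $S(U)\le M(U)$. ■
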